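# THE BEST UNIVERSAL ORACLE CONSTANT FOR CONDITIONAL DISTRIBUTION ESTIMATION UNDER RANK LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin & Racine (2013) select bandwidths for kernel conditional distribution estimators by cross-validating a weighted integrated squared error. Their simulations are scored by a different loss, the mean squared error of the estimated conditional ranks $F(Y|X)$. We ask how closely the best bandwidth for that loss can be matched, given independent data with a scalar continuous response and no smoothness assumptions. The answer is an explicit variational constant $\kappa$, with $2.66<\kappa<2.67$. For any grid of polynomially many bandwidths, we construct an estimator whose risk is at most $(1+\epsilon)\kappa$ times that of the best kernel estimator on the grid, plus $O(\epsilon^{-2}n^{-1}\log^2n)$. If a continuous covariate is present, the kernel is bounded, symmetric and unimodal, and the grid is rich enough, then no estimator improves on $\kappa$. This holds even at a fixed, topologically generic distribution, along a subsequence of sample sizes. A randomized hold-out bandwidth selector achieves the factor $\kappa+3/2$. The proofs rest on a sharp inequality for Spearman's rank correlation.

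## 1. Introduction

Kernel estimators of a conditional cumulative distribution function (CDF) have been studied by Hansen (2004) and Li & Racine (2008), among others. Li, Lin & Racine (2013) choose their bandwidths by a conditional version of the cross-validation criterion of Bowman, Hall & Prvan (1998). The criterion targets an integrated squared error in which the weight on the response does not vary with the covariates. The weight is either a trimming function or the marginal density of the response.

Their Monte Carlo study uses another yardstick. Equation (27) of the working-paper version averages the squared error of the estimator at the observed pairs $(X_i,Y_i)$. The out-of-sample counterpart is
$$L(G,P)=E\,[G(Y|X)-F(Y|X)]^2,\tag{1}$$
where $F$ is the conditional CDF under the law $P$ of $(X,Y)$. We call (1) the *rank loss*, since $F(Y|X)$ is the rank of $Y$ among responses with the same covariates. Conditional ranks are the control variables of Imbens & Newey (2009) and the inputs to the conditional copula estimators of Veraverbeke, Omelka & Gijbels (2011). The loss is also unchanged by strictly increasing transformations of the response that vary with $x$.

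Can this loss be cross-validated? Its weight is the unknown conditional density, which is harder to estimate than $F$ itself. We ask for the smallest constant $C$ such that some estimator, under every distribution, has risk asymptotically within a factor $C$ of the best kernel estimator. The answer is
$$\kappa=\sup\left\{\iint_{0<s<t<1}[b(s)+a(t)]^3\,ds\,dt:\ a,b\ge0,\ \int_0^1(a^3+b^3)=1\right\}=2.66\ldots\tag{2}$$
Corollary 5.2 gives the precise statement, for a continuous response and a finite bandwidth grid. The constant does not depend on the kernel (within Condition 1 below), the design density or the number of covariates.

For integrated squared error in density estimation, Stone (1984) obtained the constant one for every bounded density. For conditional CDFs, Dombry & Zaoui (2024) obtain selection and aggregation bounds with leading constant one under the continuous ranked probability score. Pic, Dombry, Naveau & Taillardat (2023) and Kunkel, Trabs & Gneiting (2026) give minimax rates for this and related scores. All of these losses come from scoring rules. We show that (1) does not, even up to constants.

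The closest precedents for a constant larger than one concern total variation. Yatracos (1985) and Devroye & Lugosi (1996) obtain the factor 3. Bousquet, Kane & Moran (2019) show that 2 is optimal when the estimator need not be one of the candidates. We follow them in using minimax duality for the upper bound and a birthday argument for the lower bound. Their upper bound relies on the triangle inequality, which in our problem gives 4 rather than $\kappa$. We know of no earlier determination of the oracle constant for (1).

Section 2 sets out the estimators and shows why ordinary cross-validation is insufficient. Section 3 presents the rank inequality. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2. Rank Loss and Cross-Validation

**2.1. The estimators.** Let $(X_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(X,Y)$. The response is scalar, and $X$ has $q\ge1$ continuous and $r\ge0$ finitely supported discrete components. Let $\mathcal P$ be the set of all laws for which $F(y|x)$ is continuous in $y$.

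For a kernel $w$ with CDF $W$, and bandwidths $\gamma=(h_0,h_1,\dots,h_q,\lambda_1,\dots,\lambda_r)$, put
$$\hat F_\gamma(y|x)=\frac{\sum_jW((y-Y_j)/h_0)K_\gamma(X_j,x)}{\sum_jK_\gamma(X_j,x)}.\tag{3}$$
Here $K_\gamma$ is the generalized product kernel of Li & Racine (2008). A continuous component contributes the factor $h_s^{-1}w((X_{js}-x_s)/h_s)$. A discrete component contributes 1 at a match, and otherwise $\lambda_s$ or a positive power of it. When $h_0=0$, the factor involving $W$ is read as $\mathbf I(Y_j\le y)$. We set $\hat F_\gamma=1/2$ when the denominator vanishes.

An *estimator* $\tilde F$ is any measurable $[0,1]$-valued function of $(x,y)$, the sample and an independent randomization. Its risk is $R_n(\tilde F,P)=E\,L(\tilde F,P)$. For a nonrandom bandwidth grid $\Gamma_n$, the oracle risk is
$$R_n^*(P)=\min_{\gamma\in\Gamma_n}R_n(\hat F_\gamma,P).$$

**Condition 1.** *The kernel $w$ is a bounded symmetric probability density, nonincreasing on $[0,\infty)$.*

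**Condition 2.** *$\log|\Gamma_n|=O(\log n)$.*

**Condition 3.** *There is a sequence $h_n\to0$ with $nh_n^q\to\infty$ such that, for each $\tau\in\{0,1,\frac12,\frac14,\dots\}$, the vector $(\tau,h_n,\dots,h_n,0,\dots,0)$ belongs to $\Gamma_n$ for all large $n$.*

**2.2. Criteria based on scores.** The difference between the two losses matters even in smooth models. Let $q=1$, $r=0$ and $h_0=0$, and let the design density be a positive constant near the trimming interval $[-1,1]$. Take $Y=\beta m(X)+\varepsilon$ with independent standard normal noise, where $m$ is smooth, zero for $x\le0$ and strictly increasing for $x>0$.

The leading term of a weighted risk is $h^4\mathcal B+\mathcal V/(nh)$, where $\mathcal B$ and $\mathcal V$ are proportional to weighted integrals of $(\partial_x^2F)^2$ and $F(1-F)$. Under the conditional density weight, $\mathcal V$ is free of $\beta$ and $\mathcal B\asymp\beta^4$. Under either weight of Li, Lin & Racine (2013), the region $x\le0$ keeps $\mathcal V$ away from zero. However, $\mathcal B=o(\beta^4)$ by dominated convergence, since the weight at $y=\beta m(x)+e$ tends to zero for every $x>0$ and every $e$.

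Hence the ratio $t$ of the two optimal bandwidths tends to infinity with $\beta$. The leading term of the trimmed rank risk is inflated by the factor $(t^4+4/t)/5$.

For general candidates, no change of score repairs this. A score $S(G,y)$ assigns a penalty to a CDF $G$ and an observation $y$.

**Theorem 2.1.** *Let $S$ be any score such that $\int|S(G,y)|\,dG(y)<\infty$ whenever $G$ is uniform on an interval. For every $C<\infty$ there are a law $P\in\mathcal P$, with $X$ and $Y$ each uniform on $(0,1)$, and conditional CDFs $G_1,G_2$ such that*
$$E\,S(G_1(\cdot|X),Y)\le E\,S(G_2(\cdot|X),Y)\qquad\text{and}\qquad L(G_1,P)>C\,L(G_2,P).$$

Theorem 2.1 is proved in Appendix A. Because the marginal law of $Y$ is fixed, it also covers scores that depend on that law. One example is the population version of the summation criterion of Li, Lin & Racine (2013).

## 3. A Sharp Inequality for Ranks

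Suppose that the distribution of $Y$ depends on a hidden state $Z$, for instance a feature of $X$ too fine for the sample to resolve. The true rank is $V$, but the data reveal only the pooled distribution. Under a fixed weight, the pooled CDF would be the best predictor of the state's CDF. Under rank loss it need not be. The next theorem says exactly how far from best it can be.

**Theorem 3.1.** *Let $V$ be uniform on $(0,1)$ and independent of $Z$. Let $Y=Q(Z,V)$, where $Q$ is nondecreasing in its second argument. Let $U$ be the mid-rank of $Y$, that is, the value at $y=Y$ of $P(Y<y)+\frac12P(Y=y)$. Then, for every nondecreasing $G$,*
$$E(V-U)^2\le\kappa\,E[V-G(Y)]^2.\tag{4}$$
*The constant $\kappa$ of (2) cannot be reduced, and $2.66<\kappa<2.67$.*

Theorem 3.1 is proved in Appendix A. For continuous $Y$, the left side of (4) is $(1-\rho)/6$, where $\rho$ is Spearman's correlation of $V$ and $Y$. So when $Y$ is stochastically increasing in $V$, the theorem compares $1-\rho$ with the error of the best monotone regression of $V$ on $Y$. Without stochastic monotonicity the ratio can be 4, as $Y=1-V$ and $G=1/2$ show.

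## 4. Attaining the Constant

We first treat arbitrary candidates and an independent validation sample.

**Theorem 4.1.** *Let $G_1,\dots,G_N$ be measurable $[0,1]$-valued functions, nondecreasing and right-continuous in $y$. Let $0<\epsilon\le1$. From $m$ observations one can construct an estimator $\tilde F$, nondecreasing in $y$, and a randomized index $\hat k$ such that, for every $P\in\mathcal P$,*
$$E\,L(\tilde F,P)\le(1+\epsilon)\,\kappa\min_kL(G_k,P)+\frac{20+8\epsilon^{-1}\log N}{m},\tag{5}$$
$$E\,L(G_{\hat k},P)\le(1+\epsilon)\left(\kappa+\tfrac32\right)\min_kL(G_k,P)+\frac{20+8\epsilon^{-1}\log N}{m}.\tag{6}$$

The procedure keeps weights on the candidates and updates them one observation at a time. Each update solves a finite-dimensional convex feasibility problem that involves all candidates jointly, so the procedure is not of the kind covered by Theorem 2.1.

Charging prediction error to information gained follows Russo & Van Roy (2016). The use of duality to remove the prior follows Lattimore & György (2021). The final averaging is the progressive mixture device, as in Yang & Barron (1999). The new ingredient is (4).

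For kernel estimators, holding out a small fraction of the data costs almost nothing, whatever the distribution. This allows a comparison with the oracle that uses all $n$ observations.

**Theorem 4.2.** *Assume Conditions 1 and 2. There is a constant $c$ such that, for every $n\ge3$ and $0<\epsilon\le1$, some estimator $\tilde F$, nondecreasing in $y$, satisfies*
$$R_n(\tilde F,P)\le(1+\epsilon)\,\kappa\,R_n^*(P)+\frac{c\log^2n}{\epsilon^2n}\qquad\text{for all }P\in\mathcal P.\tag{7}$$
*With $\kappa+3/2$ in place of $\kappa$, the same bound is achieved by a kernel estimator (3) computed on a training subsample, with a randomized data-driven bandwidth in $\Gamma_n$.*

Theorems 4.1 and 4.2 are proved in Appendix B. Neither requires a design density, trimming, moments or smoothness in $x$.

## 5. The Constant Cannot Be Lowered

Fix a design law $\mu$ that has a density with respect to the product of Lebesgue and counting measure. Let $\mathcal P_\mu$ consist of the laws with $X\sim\mu$ under which $Y$ has a conditional density. This is a complete metric space under total variation. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, a residual set is dense.

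**Theorem 5.1.** *Assume Conditions 1 and 3, and let $0<\rho_n\to0$. For every sequence of estimators $\tilde F_n$, which may depend on $\mu$, the set of $P\in\mathcal P_\mu$ satisfying*
$$\limsup_{n\to\infty}\frac{R_n(\tilde F_n,P)}{R_n^*(P)+\rho_n}\ge\kappa$$
*is residual.*

Theorem 5.1 is proved in Appendix C. The proof needs only the choice between smoothing and not smoothing the response. For any kernel satisfying Condition 1, we construct a model in which smoothing turns the pooled CDF into a nearly extremal function $G$ for (4). The data cannot distinguish this model from one in which the pooled CDF is the truth.

Applying Theorem 4.2 with $\epsilon^4=\min\{1,\log^2n/(n\rho_n)\}$ now gives our main result.

**Corollary 5.2.** *Assume Conditions 1–3. Let $\rho_n\to0$ and $n\rho_n/\log^2n\to\infty$. Then*
$$\min_{(\tilde F_n)}\ \sup_{P\in\mathcal P}\ \limsup_{n\to\infty}\frac{R_n(\tilde F_n,P)}{R_n^*(P)+\rho_n}=\kappa.$$
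*The value is the same if the supremum and the upper limit are interchanged, or if $\mathcal P$ is replaced by $\mathcal P_\mu$.*

This does not conflict with Li, Lin & Racine (2013), who consider a different loss and smooth laws. If a weight uniformly within a factor $1+o(1)$ of the conditional density is available, then (1) is within the same factor of an ordinary weighted squared error. The corollary gives the exact cost of having no such knowledge.

## 6. Conclusion

Under rank loss, the best kernel estimator on a polynomial grid can be matched up to the factor $\kappa=2.66\ldots$ for every law with a continuous conditional CDF. Under Conditions 1 and 3, no smaller factor is possible.

Two questions remain. For randomized procedures that must return a single kernel estimator, possibly computed on a subsample, we have only located the best constant between $\kappa$ and $\kappa+3/2$. Also, our construction establishes what is statistically possible. We have not shown that it can be computed efficiently, and we report no simulations.

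## Appendix A: Proofs of Theorems 2.1 and 3.1

Throughout the appendices, $\|\cdot\|$ is the $L^2$ norm of a random variable, and $\operatorname{sgn}0=0$.

**Proof of Theorem 2.1.** Fix an integer $T>12C+1$, where we may assume $C\ge1$. Let $X$ be uniform and let $\xi$ be the fractional part of $TX$. Then $\xi$ is uniform and independent of the event $\{X<1/T\}$. Let $D_t(\cdot|\xi)$ be the uniform CDF on the dyadic interval of length $2^{-t}$ containing $\xi$, and put $s_t=\int_0^1S(D_t(\cdot|y),y)\,dy$.

If the true conditional CDF is $D_u$ with $u\ge t$, then $Y$ is uniform and $D_t(\cdot|\xi)=D_t(\cdot|Y)$. The expected score of $D_t$ is therefore $s_t$. When $u=t+1$, the rank loss of $D_t$ is $\int_0^1(v/2)^2dv=1/12$.

If $s_t\le s_{t+1}$ for some $t$, take $F=G_2=D_{t+1}$ and $G_1=D_t$. Otherwise, some $t<T$ satisfies $0<s_t-s_{t+1}\le(s_0-s_T)/T$. Let $F=D_T$ on $\{X<1/T\}$ and $F=D_{t+1}$ elsewhere. Obtain $G_1$ from $F$ by using $D_t$ on $\{X\ge1/T\}$. Obtain $G_2$ from $F$ by using $D_0$ on $\{X<1/T\}$.

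The expected scores of $G_1$ and $G_2$ exceed that of $F$ by $(1-1/T)(s_t-s_{t+1})$ and $(s_0-s_T)/T$, respectively. The first excess is the smaller. However, $L(G_1,P)=(1-1/T)/12$, while $L(G_2,P)\le1/T$. □

**Proof of Theorem 3.1.** Replace $Z$ by a uniform variable $S$, and $Q(s,v)$ by the $s$-quantile of $Q(Z,v)$. This preserves the law of $(V,Y)$ and makes $Q$ nondecreasing in both arguments. Let $(S',V',Y')$ be an independent copy of $(S,V,Y)$.

Since $U=\frac12+\frac12E[\operatorname{sgn}(Y-Y')\mid Y]$, symmetry gives
$$E(VU)=\tfrac14+\tfrac12E[(V-V')_+\operatorname{sgn}(Y-Y')].$$
Also $E(V-V')_+=1/6$, and $EU^2\le1/3$ with equality for atomless $Y$. Hence
$$E(V-U)^2\le E\big[(V-V')_+\{1-\operatorname{sgn}(Y-Y')\}\big],\tag{A.1}$$
with equality for atomless $Y$. This is the population form of the inversion formula of Durbin & Stuart (1951).

Fix $s<t$ and $v>v'$. Add the values of $1-\operatorname{sgn}(Y-Y')$ at $(S,S')=(s,t)$ and at $(S,S')=(t,s)$. The sum is
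$$2-\operatorname{sgn}\{Q(s,v)-Q(t,v')\}-\operatorname{sgn}\{Q(t,v)-Q(s,v')\}.$$
By monotonicity, the second sign is nonnegative, and it equals one whenever the first sign is nonzero. The sum is therefore at most $2\,\mathbf I\{Q(s,v)\le Q(t,v')\}$. Thus
$$E(V-U)^2\le\iint_{s<t}\int_0^12u\,\operatorname{Leb}\{v\in(0,1-u):Q(s,v+u)\le Q(t,v)\}\,du\,ds\,dt.\tag{A.2}$$

Put $e(s,v)=v-G(Q(s,v))$, and define
$$b(s)^3=\int_0^1e_+(s,v)^2dv,\qquad a(s)^3=\int_0^1e_-(s,v)^2dv.$$
On the set in (A.2), monotonicity of $G$ gives $e(s,v+u)-e(t,v)\ge u$. So for any $\theta\in(0,1)$, either $e(s,v+u)\ge\theta u$ or $-e(t,v)\ge(1-\theta)u$. The inner integral in (A.2) is therefore at most
$$\inf_{0<\theta<1}\left\{\frac{b(s)^3}{\theta^2}+\frac{a(t)^3}{(1-\theta)^2}\right\}=[b(s)+a(t)]^3.\tag{A.3}$$
Since $\int(a^3+b^3)=E[V-G(Y)]^2$, inequality (4) follows from (2). Sharpness follows from Lemma C.1 below, and the numerical bounds from Lemma A.1. □

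**Lemma A.1.** *$2.66<\kappa<2.67$.*

*Proof.* We use Schur's test. For a positive function $\phi$, set
$$\Lambda(s)=\phi(s)^{-2}\int_{1-s}^1[\phi(s)+\phi(t)]^2dt.$$
Taking $\theta=\phi(1-s)/[\phi(1-s)+\phi(t)]$ in (A.3) and integrating over $s<t$ gives $\kappa\le\sup\Lambda$. Taking $a(t)$ and $b(s)$ proportional to $\phi(t)$ and $\phi(1-s)$ in (2) gives $\kappa\ge\int\Lambda\phi^3/\int\phi^3$.

Define $\phi(3u^2-2u^3)=\psi(u)=u\chi(u)$ for $0<u\le1$, where $\chi(u)=1.06+0.88u-0.94u^2$. Then $\Lambda(3u^2-2u^3)=\Pi(u)/\chi(u)^2$, where
$$\begin{aligned}\Pi(u)&=u^{-2}\int_0^u[\psi(u)+\psi(1-z)]^2\,6z(1-z)\,dz\\&=3+4.36u-1.4092u^2-5.0676u^3+0.46232u^4+\tfrac{4.77432}{7}u^5+1.20602u^6-\tfrac{1.7672}{3}u^7.\end{aligned}$$
These coefficients are exact. Termwise integration gives
$$\kappa\ge\frac{\int_0^1\Pi\chi\,u^4(1-u)\,du}{\int_0^1\chi^3u^4(1-u)\,du}=\frac{0.149005\ldots}{0.055986\ldots}>2.66.$$

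For the upper bound, write $2.67\chi^2-\Pi=0.000012+u\,\Delta$ and $z=u-2/3$. With coefficients rounded to five decimals,
$$\Delta=0.00113+0.01835z+z^2\big(0.79734-1.79122z-0.77500z^2+1.15025z^3+0.58907z^4\big).$$
The bracket exceeds $0.11$ on $[-2/3,1/3]$. Hence $\Delta\ge0.00112-0.01836|z|+0.11z^2$, and this quadratic in $|z|$ has negative discriminant. So $2.67\chi^2-\Pi>0$ on $[0,1]$. □

## Appendix B: Proofs of Theorems 4.1 and 4.2

For a probability vector $p=(p_1,\dots,p_l)$, let $J_p(v)=\min\{j:p_1+\dots+p_j\ge v\}$. For $g\in[0,1]^l$, let
$$\ell(g,p)=\int_0^1[v-g(J_p(v))]^2dv.$$

**Proof of Theorem 4.1.** Put $G_k^\circ=\lfloor mG_k\rfloor/m$. This rounding changes each loss by at most $2/m$.

For each $x$, the real line splits into at most $Nm+1$ maximal intervals on which all the $G_k^\circ(\cdot|x)$ are constant. Number them from left to right, and let $g_k^x(j)$ be the value of $G_k^\circ$ on the $j$th. The array $(g_k^x(j))$ takes finitely many values as $x$ varies. It is measurable in $x$, because by right-continuity each interval contains a rational point.

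Let $p(x)$ be the vector of true conditional probabilities of the intervals. Given $X=x$, the rank $V=F(Y|x)$ is uniform, and $Y$ lies almost surely in interval $J_{p(x)}(V)$. Hence a function that equals $g^x(j)$ on the $j$th interval has loss $E\,\ell(g^X,p(X))$.

Start from uniform weights $\omega^1$. At step $i=1,\dots,m$, apply Lemma B.1(a) below to $\omega^i$ and the array at $x$, obtaining $g^{i,x}$ and $\pi^{i,x}$. Let $\tilde F_i(\cdot|x)$ equal $g^{i,x}(j)$ on the $j$th interval. If $Y_i$ falls in interval $J_i$ at $X_i$, set $\omega^{i+1}=\pi^{i,X_i}(\cdot|J_i)$. Only finitely many weight vectors can occur, and all are strictly positive. So all quantities are measurable and integrable.

Use (B.1) with $p=p(X_i)$ and take expectations. For every $k$,
$$E\,L(\tilde F_i,P)\le(1+\epsilon)\kappa L(G_k^\circ,P)+\frac8\epsilon\,E\log\frac{\omega_k^{i+1}}{\omega_k^i}.$$
The logarithms sum over $i$ to at most $\log N$. Since $L$ is convex in its first argument, $\tilde F=m^{-1}\sum_i\tilde F_i$ satisfies (5).

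For (6), run the same recursion with Lemma B.1(b), and draw $\hat k$ from $m^{-1}\sum_i\omega^i$. In either case the rounding costs at most $[4(\kappa+3/2)+2]/m<20/m$. □

**Lemma B.1.** *Let $g_1,\dots,g_N\in[0,1]^l$ be nondecreasing vectors, let $\omega$ be a strictly positive probability vector on $\{1,\dots,N\}$, and let $0<\epsilon\le1$.*

*(a) There are a nondecreasing $g\in[0,1]^l$ and strictly positive probability vectors $\pi(\cdot|j)$, $j\le l$, such that for all $k$ and $p$,*
$$\ell(g,p)\le(1+\epsilon)\kappa\,\ell(g_k,p)+\frac8\epsilon\sum_jp_j\log\frac{\pi(k|j)}{\omega_k}.\tag{B.1}$$

*(b) There are strictly positive probability vectors $\pi(\cdot|j)$ for which (B.1) holds with $\sum_i\omega_i\ell(g_i,p)$ on the left and $\kappa+3/2$ in place of $\kappa$.*

*Proof.* Allow zeros in $\pi$ for now. Taking $p$ to be a point mass shows that any solution is strictly positive.

For each $(k,p)$, the left side minus the right side is a closed proper convex function of $(g,\pi)$, and $(g,\pi)$ ranges over a compact convex set. We use Theorem 21.3 of Rockafellar (1970): if such functions are not simultaneously nonpositive at some point of the set, then a finite convex combination of them is positive throughout the set. It therefore suffices to satisfy the inequality on average under each finitely supported distribution of $(k,p)$.

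Draw $(k,p)$ from such a distribution, draw an independent uniform $V$, and set $J=J_p(V)$. Choose $\pi(\cdot|j)$ to be the conditional law of $k$ given $J=j$, arbitrary if $P(J=j)=0$. Put
$$D=E\log\frac{\pi(k|J)}{\omega_k},\qquad e=V-g_k(J).$$
Then $D$ is the mutual information of $k$ and $J$, plus the Kullback–Leibler divergence of the law of $k$ from $\omega$.

Let $U$ be the mid-rank of $J$ under its marginal law. Let $U_k$ be its mid-rank under its conditional law given $k$. These differ by at most the total variation distance between the two laws, so Pinsker's inequality gives $\|U-U_k\|^2\le D/2$. Theorem 3.1, applied conditionally on $k$ with $Z=p$, gives $\|V-U_k\|^2\le\kappa\|e\|^2$. Therefore
$$\|V-U\|\le\sqrt\kappa\,\|e\|+\sqrt{D/2}.\tag{B.2}$$
Choose $g$ so that $g(J)=U$. Squaring (B.2) and using $(x+y)^2\le(1+\epsilon)x^2+(1+\epsilon^{-1})y^2$ proves (a).

For (b), we first bound $d=g_k(J)-U$. Given $k$, let $V^*$ be the randomized rank of $J$. It is uniform, comonotone with $J$, and satisfies $E(V^*|J,k)=U_k$. Jensen's inequality and the rearrangement inequality give
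$$\|g_k(J)-U_k\|\le\|g_k(J)-V^*\|\le\|e\|.$$
Hence $\|d\|\le\|e\|+\sqrt{D/2}$.

Draw $k'$ from $\pi(\cdot|J)$, independently of $(k,p,V)$ given $J$. Write $\bar e=E(e|J)$ and $\bar d=E(d|J)$. Since $V-U=e+d$,
$$E\{[V-g_{k'}(J)]^2\mid J\}=E\{(V-U)^2\mid J\}+E(d^2|J)-2(\bar e+\bar d)\bar d.$$
The last term, including its sign, is at most $\bar e^2/2$. Together with (B.2) and Minkowski's inequality, this yields
$$\|V-g_{k'}(J)\|\le\sqrt{\kappa+3/2}\,\|e\|+\sqrt D.$$

Finally, draw $k''$ from $\omega$, independently of everything else. The law of $(V,J,k')$ has Kullback–Leibler divergence $D$ from that of $(V,J,k'')$. So the square roots of their densities are within $\sqrt D$ in $L^2$. As $|V-g_i(J)|\le1$ for all $i$,
$$\|V-g_{k''}(J)\|\le\|V-g_{k'}(J)\|+\sqrt D\le\sqrt{\kappa+3/2}\,\|e\|+2\sqrt D.$$
Squaring as before proves (b). □

**Proof of Theorem 4.2.** Put $\epsilon'=\epsilon/8$ and $m=\lfloor\epsilon'(n-2)/\log n\rfloor$. If $m=0$, then (7) is trivial for a sufficiently large $c$.

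Otherwise, compute the kernel estimators from the first $n-m$ observations. Conditionally on these, apply Theorem 4.1 with $\epsilon'$ to the remaining $m$. The expectation of the minimum loss is at most the minimum risk. By Lemma B.2 below, this is at most $e^{3\epsilon'}[R_n^*(P)+1/n]$. Now use $(1+\epsilon')e^{3\epsilon'}\le1+\epsilon$, the bound $m\ge\epsilon'(n-2)/(2\log n)$, and Condition 2. □

**Lemma B.2.** *Fix $\gamma$ and $P$, and let $R_k$ be the risk of (3) computed from $k$ observations. For $0<m<n-2$ and $\theta=m/(n-2)$,*
$$R_{n-m}\le n^{3\theta}(R_n+1/n).$$

*Proof.* Fix the test point $(x,y)$. Put $v=F(y|x)$, $K_j=K_\gamma(X_j,x)$ and $Z_j=W((y-Y_j)/h_0)-v$. Let $\varphi(t)=Ee^{-tK_1}$. Applying the identity $s^{-2}=\int_0^\infty te^{-ts}dt$ to the denominator, the mean squared error for $k\ge2$ equals
$$\begin{aligned}&(\tfrac12-v)^2P(K_1=0)^k\\&\quad+\int_0^\infty t\Big[kE(K_1^2Z_1^2e^{-tK_1})\varphi(t)^{k-1}+k(k-1)\{E(K_1Z_1e^{-tK_1})\}^2\varphi(t)^{k-2}\Big]dt.\end{aligned}$$
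Every term is nonnegative. Integrating over $(x,y)$, we obtain measures $\nu_0,\nu_1,\nu_2$ on $[0,1]$, not depending on $k$, such that
$$R_k=\int z^{k-2}\,d[\nu_0+k\nu_1+k(k-1)\nu_2](z).$$

Since $R_2\le1$, the measure $\nu=\nu_0+n\nu_1+n(n-1)\nu_2$ has mass at most $n^2$. By Hölder's inequality,
$$R_{n-m}\le\int z^{(n-2)(1-\theta)}d\nu\le R_n^{1-\theta}n^{2\theta}\le n^{3\theta}(R_n+1/n).\qquad\square$$

## Appendix C: Proof of Theorem 5.1

**Proof of Theorem 5.1.** For any estimator, the map $P\mapsto R_n(\tilde F,P)$ is Lipschitz on $\mathcal P_\mu$ with constant $n+3$. Indeed, changing the law of the $n+1$ observations contributes $n+1$, and changing $F$ inside the loss contributes 2. The same therefore holds for $R_n^*$. Consequently
$$O_{c,n_0}=\{P\in\mathcal P_\mu:R_n(\tilde F_n,P)>c[R_n^*(P)+\rho_n]\text{ for some }n\ge n_0\}$$
is open. It suffices to prove that it is dense for every $0<c<\kappa$ and every $n_0$. We may then intersect over $n_0$ and over rational $c$.

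Laws with a response bounded above are dense in $\mathcal P_\mu$. Fix one, with conditional CDF $F_0$ and $Y\le y_0$, and fix $\eta\in(0,1)$. We find a member of $O_{c,n_0}$ within distance $\eta$ of it.

*Step 1: a hidden state.* Take $H_1,\dots,H_k$, $\bar H$ and $A>cB$ from Lemma C.1 below. For small $\tau$, define
$$F^i(y|x)=(1-\eta)F_0(y|x)+\eta H_i\Big(\frac{y-y_0-1}{\tau}\Big),\qquad\bar F=\frac1k\sum_iF^i.$$
We take $\tau$ so small that the second component is supported above $y_0$. Let $\bar P\in\mathcal P_\mu$ have conditional CDF $\bar F$.

Let $I$ be uniform on $\{1,\dots,k\}$ and independent of $X\sim\mu$, and draw $Y$ from $F^I(\cdot|X)$. Then $(X,Y)\sim\bar P$. Define
$$\tilde L(G)=E[G(Y|X)-F^I(Y|X)]^2.$$
Then $\tilde L(\bar F)=\eta^3A$.

Let $\bar F_\tau$ be the convolution of $\bar F$, in $y$, with $w_\tau=\tau^{-1}w(\cdot/\tau)$. Thus
$$\bar F_\tau(y|x)=(1-\eta)(F_0*w_\tau)(y|x)+\eta(\bar H*w)\Big(\frac{y-y_0-1}{\tau}\Big).$$
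As $\tau\to0$, we have $F_0*w_\tau\to F_0$ uniformly in $y$ for each $x$. The second term tends to zero uniformly on $y\le y_0$. Hence $\tilde L(\bar F_\tau)\to\eta^3B$. Fix $\tau=2^{-j}$ such that
$$\tilde L(\bar F)>c\,\tilde L(\bar F_\tau).\tag{C.1}$$

*Step 2: sampling from $\bar P$.* Use the bandwidths of Condition 3. With $h_0=0$, the kernel estimator converges in mean square to $\bar F$. With $h_0=\tau$, it converges to $\bar F_\tau$.

To verify this, fix $y$, let $f$ be the design density, and divide the numerator and denominator of (3) by $n$. Their means are approximate identities applied to integrable functions. They converge in $L^1(dx)$ to $f$ times the claimed limit and to $f$, respectively. Their integrated variances are at most $(\sup w)^q/(nh_n^q)\to0$. So the ratio converges in probability when $x\sim\mu$. Since $\bar P$ is absolutely continuous with respect to $\mu\otimes\mathrm{Leb}$, it also converges in probability at the test point $(X,Y)$. Boundedness gives convergence in mean square.

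In particular, $R_n^*(\bar P)\to0$. If $\bar P\in O_{c,n_0}$, we are done. Otherwise $R_n(\tilde F_n,\bar P)\to0$. Let $\gamma_n=(\tau,h_n,\dots,h_n,0,\dots,0)$. For samples from $\bar P$, the triangle inequality gives
$$E\tilde L(\tilde F_n)\to\tilde L(\bar F),\qquad E\tilde L(\hat F_{\gamma_n})\to\tilde L(\bar F_\tau).$$
By (C.1), we can fix $n\ge n_0$ with $\gamma_n\in\Gamma_n$ and
$$E\tilde L(\tilde F_n)>c\,[E\tilde L(\hat F_{\gamma_n})+\rho_n].\tag{C.2}$$

*Step 3: making the state a function of $X$.* Since $q\ge1$, the law $\mu$ is atomless. Partition the covariate space into $T$ cells of equal probability, and give the cells independent uniform labels in $\{1,\dots,k\}$. Let $\sigma(x)$ be the label at $x$. Let $P^\sigma\in\mathcal P_\mu$ have conditional CDF $F^{\sigma(x)}(y|x)$. Each $P^\sigma$ is within $\eta$ of the original law.

With probability at least $1-(n+1)^2/T$, the $n$ sample covariates and the test covariate lie in distinct cells. Given such covariates, their labels are independent and uniform. The sample and the test triple $(X,\sigma(X),Y)$ then have exactly the conditional law used in (C.2). So for every estimator $\tilde F$,
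$$|E_\sigma R_n(\tilde F,P^\sigma)-E\tilde L(\tilde F)|\le(n+1)^2/T.$$
For large $T$, (C.2) therefore provides a labelling $\sigma$ with
$$R_n(\tilde F_n,P^\sigma)>c\,[R_n(\hat F_{\gamma_n},P^\sigma)+\rho_n]\ge c\,[R_n^*(P^\sigma)+\rho_n].$$
Thus $P^\sigma\in O_{c,n_0}$. □

**Lemma C.1.** *Assume Condition 1, and let $0<c<\kappa$. There are CDFs $H_1,\dots,H_k$, with densities and bounded supports, having the following property. Let $I$ be uniform on $\{1,\dots,k\}$, let $Y$ have CDF $H_I$ given $I$, and put $\bar H=k^{-1}\sum_iH_i$. Then*
$$A:=E[\bar H(Y)-H_I(Y)]^2>cB,\qquad\text{where }B:=E[(\bar H*w)(Y)-H_I(Y)]^2.$$

*Proof. Step 1: a symmetric near-maximizer.* By (A.3), the integrand in (2) is a concave function of $(b(s)^3,a(t)^3)$. The functional is also invariant under exchanging $a(t)$ with $b(1-t)$. Averaging the cubes shows that we may restrict (2) to pairs with $b(s)=a(1-s)$.

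The functional is continuous in $L^3$, so we may take $a$ constant on $k$ equal intervals. After refining these intervals, the diagonal squares contribute arbitrarily little. We obtain numbers $a_i\ge0$ and $b_i=a_{k+1-i}$ such that
$$\frac1{k^2}\sum_{i<i'}(b_i+a_{i'})^3>\frac ck\sum_i(a_i^3+b_i^3).\tag{C.3}$$
Rescale them so that $\max_ia_i=1/2$.

*Step 2: a convolution equation.* Put $\Phi(t)=k^{-1}\sum_i\max(a_i,t)$ on $[0,1/2]$. This function is continuous and nondecreasing, and its only fixed point is $1/2$.

For an odd nondecreasing function $H$ with $|H|\le1/2$, define $H^\sharp(y)=\operatorname{sgn}(y)\Phi(|H(y)|)$. The map $H\mapsto H^\sharp*w$ preserves this class of functions. For $y>0$,
$$(H^\sharp*w)(y)=\int_0^\infty\Phi(H(z))\,[w(y-z)-w(y+z)]\,dz.$$
The bracket is nonnegative by Condition 1, so the map preserves order on $(0,\infty)$. Its iterates, started at $\frac12\operatorname{sgn}$, therefore decrease on $(0,\infty)$. By dominated convergence, their limit satisfies
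$$H=H^\sharp*w.\tag{C.4}$$
This $H$ is continuous. Letting $y\to\infty$ gives $H(\infty)=\Phi(H(\infty))$, so $H(\infty)=1/2$.

*Step 3: a model with an atom.* Let $\xi$ be uniform on $(-1/2,1/2)$ and independent of $I$. With $H^{-1}(v)=\inf\{y:H(y)\ge v\}$, set
$$Y_0=\begin{cases}0,&-a_I<\xi<b_I,\\H^{-1}(\xi),&\text{otherwise.}\end{cases}$$
Given $I$, this is nondecreasing in $\xi$. For $y\ne0$, we have $P(Y_0\le y)=\frac12+H^\sharp(y)$. By (C.4), convolving this CDF with $w$ gives $\frac12+H$.

Moreover, $H(Y_0)=0$ when $-a_I<\xi<b_I$, and $H(Y_0)=\xi$ otherwise. Hence
$$E[H(Y_0)-\xi]^2=\frac1{3k}\sum_i(a_i^3+b_i^3).\tag{C.5}$$

*Step 4: spreading the atom.* Let $Y$ equal $Y_0$ truncated to $[-1/\delta,1/\delta]$, plus $\delta(I+\xi)$. Let $H_i$ be the CDF of $Y$ given $I=i$. It has bounded support and a density bounded by $1/\delta$, and $H_I(Y)=\xi+1/2$.

As $\delta\to0$, we have $Y\to Y_0$. So $\bar H*w\to\frac12+H$, uniformly because the limit is a continuous CDF. Thus $B$ converges to (C.5).

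Let primes denote an independent copy. Suppose that $I=i<i'=I'$ and $-a_{i'}<\xi'<\xi<b_i$. Then $Y_0\le0\le Y_0'$ almost surely, and $i+\xi<i'+\xi'$, so $Y<Y'$. The equality case of (A.1) now gives, for every $\delta$,
$$A=2E[(\xi-\xi')_+\mathbf I(Y<Y')]\ge\frac1{3k^2}\sum_{i<i'}(b_i+a_{i'})^3.$$
By (C.3) and (C.5), $A>cB$ for all sufficiently small $\delta$. □
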